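# A SHORT PROOF OF $L_2$-CONSISTENCY FOR RECURSIVE DENSITY ESTIMATES OF NONSTATIONARY MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary, self-contained proof is given of Hernández-Lerma's theorems on the integrated square error of recursive kernel estimates. The data form a Markov process with bounded initial and transition densities that satisfies Dobrushin's ergodicity condition. Almost sure convergence is obtained from a variance bound and the positivity of the kernel, without martingales and under a weaker bandwidth condition. No smoothness is needed for the invariant and joint densities, and continuity suffices for the transition density.

**1. Introduction.** Consider a Markov process $\{x_t\}$ in $\mathbf R^d$ with transition density $q(y|x)$ and invariant density $\gamma$, not necessarily started from $\gamma$. Let $\hat\gamma_t$ be the recursive kernel estimate of $\gamma$ due to Wolverton and Wagner [13]. We study its *integrated square error* (ISE)

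$$I_t:=\int[\hat\gamma_t(x)-\gamma(x)]^2dx$$

and the mean of this error (MISE),

$$\mathrm E(I_t)=\int B_t^2(x)\,dx+\int\mathrm{Var}[\hat\gamma_t(x)]\,dx,\qquad B_t:=\mathrm E\hat\gamma_t-\gamma. \tag{1.1}$$

Hernández-Lerma [7] proved that $I_t\to0$ in mean and almost surely (a.s.), under Assumption 2.1 below, a Lipschitz condition on $q$, and conditions on the kernel and bandwidths. He also treated the joint density $f(x,y)=q(y|x)\gamma(x)$ and $q$ itself. His proof draws on three outside results: the consistency theorems of [8], a covariance inequality of Ueno [11], and van Ryzin's supermartingale lemma [12], which is applied to a recursion for the centered ISE. For stationary samples, the closest results are those of Györfi [5] and Györfi and Masry [6], which rest on martingale-type strong laws in Hilbert space.

The proof given here uses none of these results. The main observation is that $t\hat\gamma_t(x)$ *is nondecreasing in* $t$, because a recursive estimate never revises its earlier terms. The variance bound gives a.s. convergence along a sparse sequence of times (the cubes, under the hypotheses of [7]), and monotonicity traps every other estimate between two of these. This device is familiar from Etemadi's proof of the strong law of large numbers [4]; see [9] for its later scalar versions. We apply it to the pointwise order of $L_2$. The bias is handled by the usual approximate identity argument (cf. [1]). The variance bound is in substance that of [7], but is proved directly.

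Section 2 contains the two facts needed about the process. The theorems are stated in Section 3 and proved in Section 4.

NOTATION. We write $\|\cdot\|_p$ for the $L_p$-norm, and $\|\cdot\|$ for the supremum norm of a function or the variation norm of a signed measure. Also, $\operatorname{osc}(h):=\sup h-\inf h$ and $0/0:=0$. All functions are Borel measurable, and integrals extend over the whole space.

**2. Preliminaries.** The process $\{x_t,\ t=0,1,\dots\}$ is time-homogeneous, with transition measure $Q(dy|x)=q(y|x)\,dy$. Put $Qh(x):=\int h(y)q(y|x)\,dy$. The following hypothesis, taken from [7], is in force throughout.

ASSUMPTION 2.1. (a) $x_0$ has a bounded density $\gamma_0$.

(b) For some $\alpha\in(0,1)$, $\|Q(\cdot|x)-Q(\cdot|x')\|\le2\alpha$ for all $x,x'$.

(c) $q$ is bounded by a constant $\bar q$.

The densities $\gamma_t$ of $x_t$ are given by

$$\gamma_{t+1}(y)=\int q(y|x)\gamma_t(x)\,dx, \tag{2.1}$$

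and are bounded by $c:=\max\{\bar q,\|\gamma_0\|\}$. The pair $(x_t,x_{t+1})$ has density $f_t(x,y):=q(y|x)\gamma_t(x)\le c^2$.

Subtracting a constant from a bounded function $h$, we may arrange that $\|h\|=\operatorname{osc}(h)/2$. Assumption 2.1 (b) then gives $\operatorname{osc}(Qh)\le\alpha\operatorname{osc}(h)$, and iteration yields Dobrushin's inequality [2]:

$$\operatorname{osc}(Q^kh)\le\alpha^k\operatorname{osc}(h),\qquad k\ge0. \tag{2.2}$$

For $s\ge t$, take $h=\operatorname{sign}(\gamma_s-\gamma_t)$. Two averages of a function differ by at most its oscillation, so

$$\|\gamma_s-\gamma_t\|_1=\int(Q^th)\gamma_{s-t}\,dx-\int(Q^th)\gamma_0\,dx\le2\alpha^t.$$

Hence $\gamma_t$ converges in $L_1$ to a probability density $\gamma$. As $q$ is bounded, the right side of (2.1) converges uniformly to $\int q(y|x)\gamma(x)\,dx$. This function is therefore a version of $\gamma$, and it is the one we use. With $f(x,y):=q(y|x)\gamma(x)$, we have shown

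LEMMA 2.2. $\gamma_t\to\gamma$, *and consequently* $f_t\to f$, *both in* $L_1$ *and uniformly. Moreover,* $\gamma(y)=\int q(y|x)\gamma(x)\,dx$ *for every* $y$.

The second fact bounds a variance by a mean.

LEMMA 2.3. *Let* $S=\sum_{n=0}^{t-1}\xi_n$, *where* $\xi_n=\varphi_n(x_n,x_{n+1})$ *and* $0\le\varphi_n\le K$. *Then*

$$\mathrm{Var}(S)\le AK\,\mathrm E(S),\qquad A:=1+2/(1-\alpha).$$

Proof. Let $n<m<t$ and $h(x):=\int\varphi_m(x,y)q(y|x)\,dy\in[0,K]$. By the Markov property,

$$\mathrm E(\xi_m\,|\,x_0,\dots,x_{n+1})=Q^{m-n-1}h(x_{n+1}).$$

By (2.2), this variable exceeds its mean $\mathrm E\xi_m$ by at most $K\alpha^{m-n-1}$. Multiplying by $\xi_n\ge0$ and taking expectations gives $\mathrm{Cov}(\xi_n,\xi_m)\le K\alpha^{m-n-1}\mathrm E\xi_n$. Also $\mathrm{Var}(\xi_n)\le\mathrm E\xi_n^2\le K\,\mathrm E\xi_n$. Summing over $m$ and $n$ proves the lemma. ∎

Only Theorem 3.3 requires any regularity:

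ASSUMPTION 2.4. $q(y|x)$ is continuous in $(x,y)$.

The corresponding assumption in [7] makes $q$ uniformly Lipschitz in each variable, and so implies this one.

**3. Recursive estimation.** Fix a bounded probability density $u$ on $\mathbf R^d$ and a nonincreasing sequence of bandwidths $b_n>0$. With $u_n(x):=b_n^{-d}u(x/b_n)$, the estimates of $\gamma$, $f$ and $q$ are

$$\hat\gamma_t(x):=\frac1t\sum_{n=0}^{t-1}u_n(x_n-x),\qquad \hat f_t(x,y):=\frac1t\sum_{n=0}^{t-1}u_n(x_n-x)\,u_n(x_{n+1}-y),$$

and $\hat q_t(y|x):=\hat f_t(x,y)/\hat\gamma_t(x)$. The bandwidth conditions of [7], as $t\to\infty$, are

(B1) $b_t\to0$;

(B2) $tb_t^d\to\infty$;  (B2′) $tb_t^{2d}\to\infty$;

(B3) $\sum_tt^{-3/2}b_t^{-d}<\infty$;  (B3′) $\sum_tt^{-3/2}b_t^{-2d}<\infty$.

In place of the last pair we need only that, for some $\delta>0$,

(B4) $t^{1-\delta}b_t^d\to\infty$;  (B4′) $t^{1-\delta}b_t^{2d}\to\infty$.

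Condition (B3) implies (B4) with $\delta=1/2$, since $b_n$ is nonincreasing and thus

$$t^{-1/2}b_t^{-d}\le\sum_{n\ge t}n^{-3/2}b_n^{-d}\to0.$$

Likewise (B3′) implies (B4′). For $b_t=(t+1)^{-\beta}$, condition (B3) means $\beta<1/(2d)$, while (B4) allows every $\beta<1/d$. Each theorem below therefore contains the theorem of the same number in [7]. The first is the main result.

THEOREM 3.1. *Under Assumption* 2.1, *as* $t\to\infty$:

(a) (B1) *implies* $\int B_t^2(x)\,dx\to0$.

(b) (B2) *implies* $\int\mathrm{Var}[\hat\gamma_t(x)]\,dx\to0$.

(c) (B1) *and* (B2) *imply* $\mathrm E(I_t)\to0$, *and hence* $I_t\to0$ *in probability.*

(d) (B1) *and* (B4) *imply* $I_t\to0$ *a.s. In particular, this holds under* (B1)–(B3).

For the joint density, put $\bar B_t:=\mathrm E\hat f_t-f$ and $\bar I_t:=\iint[\hat f_t(x,y)-f(x,y)]^2dx\,dy$.

THEOREM 3.2. *Under Assumption* 2.1, *as* $t\to\infty$:

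(a) (B1) *implies* $\iint\bar B_t^2(x,y)\,dx\,dy\to0$.

(b) (B2′) *implies* $\iint\mathrm{Var}[\hat f_t(x,y)]\,dx\,dy\to0$.

(c) (B1) *and* (B2′) *imply* $\mathrm E(\bar I_t)\to0$, *and hence* $\bar I_t\to0$ *in probability.*

(d) (B1) *and* (B4′) *imply* $\bar I_t\to0$ *a.s.*

Remark. The variant $f_t^*$ considered in [7] is $\hat f_t$ with bandwidths $b_n^{1/2}$. Theorem 3.2 thus applies to it with (B2) and (B4) in place of (B2′) and (B4′).

For the transition density, put $J_t(x):=\int[\hat q_t(y|x)-q(y|x)]^2dy$.

THEOREM 3.3. *Under Assumptions* 2.1 *and* 2.4 *and condition* (B1), *at every* $x$ *with* $\gamma(x)>0$, *as* $t\to\infty$:

(a) (B2′) *implies* $\mathrm EJ_t(x)\to0$, *and hence* $J_t(x)\to0$ *in probability.*

(b) (B4′) *implies* $J_t(x)\to0$ *a.s.*

**4. Proofs.** All the a.s. statements come from the next lemma, in which $\nu$ is Lebesgue measure or a point mass.

LEMMA 4.1. *Let* $p_t$ *be random functions in* $L_2(\nu)$ *such that* $tp_t$ *is pointwise nondecreasing in* $t$. *If* $\mathrm Ep_t\to p$ *in* $L_2(\nu)$ *and* $\int\mathrm{Var}(p_t)\,d\nu=O(t^{-\delta})$ *for some* $\delta>0$, *then* $\|p_t-p\|_2\to0$ *a.s.*

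Proof. Fix an integer $j>1/\delta$ and let $t_k=k^j$. The series $\sum_k\|p_{t_k}-\mathrm Ep_{t_k}\|_2^2$ has finite expectation, so its terms tend to zero a.s. Thus $\|p_{t_k}-p\|_2\to0$ a.s.

For $r=t_k\le t<t_{k+1}=s$, monotonicity gives $(r/t)p_r\le p_t\le(s/t)p_s$, whence

$$\|p_t-p\|_2\le\|(r/t)p_r-p\|_2+\|(s/t)p_s-p\|_2.$$

Since $r/t\to1$ and $s/t\to1$, both terms tend to zero a.s. ∎

Proof of Theorem 3.1. (a) The function $\mathrm E\hat\gamma_t$ is the average of $m_0,\dots,m_{t-1}$, where

$$m_n(x):=\mathrm Eu_n(x_n-x)=\int\gamma_n(x+b_nv)\,u(v)\,dv\in[0,c]. \tag{4.1}$$

By Lemma 2.2, continuity of translation in $L_1$, and dominated convergence,

$$\|m_n-\gamma\|_1\le\|\gamma_n-\gamma\|_1+\int\|\gamma(\cdot+b_nv)-\gamma\|_1\,u(v)\,dv\to0. \tag{4.2}$$

Averaging gives $\|B_t\|_1\to0$, and so $\|B_t\|_2^2\le c\|B_t\|_1\to0$.

(b) Lemma 2.3 with $K=\|u\|b_t^{-d}$ gives

$$\mathrm{Var}[\hat\gamma_t(x)]\le\frac{A\|u\|}{tb_t^d}\,\mathrm E\hat\gamma_t(x). \tag{4.3}$$

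Since $\mathrm E\hat\gamma_t$ is a probability density, the integrated variance is at most $A\|u\|/(tb_t^d)$.

(c) Combine (a), (b), (1.1) and Markov's inequality.

(d) Under (B4) the bound in (b) is $O(t^{-\delta})$, and $t\hat\gamma_t$ is nondecreasing because $u\ge0$. In view of (a), Lemma 4.1 applies with $p_t=\hat\gamma_t$ and $p=\gamma$. ∎

Proof of Theorem 3.2. The function $\mathrm E\hat f_t$ is the average of $\bar m_0,\dots,\bar m_{t-1}$, where

$$\bar m_n(x,y):=\iint f_n(x+b_nv,\,y+b_nw)\,u(v)u(w)\,dv\,dw\in[0,c^2]. \tag{4.4}$$

Inequality (4.2), written on $\mathbf R^{2d}$ for $f_n$, $f$ and the kernel $u(v)u(w)$, gives $\|\bar m_n-f\|_1\to0$. Hence $\|\bar B_t\|_2^2\le c^2\|\bar B_t\|_1\to0$, which is (a). Lemma 2.3 with $K=\|u\|^2b_t^{-2d}$ gives

$$\mathrm{Var}[\hat f_t(x,y)]\le\frac{A\|u\|^2}{tb_t^{2d}}\,\mathrm E\hat f_t(x,y). \tag{4.5}$$

Integration yields (b), and (c) follows from (a) and (b). Lemma 4.1 with $p_t=\hat f_t$ and $p=f$ yields (d). ∎

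Proof of Theorem 3.3. Fix $x$ with $\gamma(x)>0$, and write

$$a_t:=\mathrm E\hat\gamma_t(x),\qquad g_t:=\mathrm E\hat f_t(x,\cdot),\qquad g:=f(x,\cdot).$$

The identity in Lemma 2.2, Assumption 2.4 and dominated convergence show that $\gamma$ is continuous, and hence so is $f$. As $\gamma_n\to\gamma$ and $f_n\to f$ uniformly, dominated convergence in (4.1) and (4.4), followed by averaging, gives $a_t\to\gamma(x)$ and $g_t\to g$ pointwise. Now $\int g_t\,dy=a_t$, $\int g\,dy=\gamma(x)$ and $(g-g_t)^+\le g$. Thus, as in Scheffé's lemma [10],

$$\|g_t-g\|_2^2\le c^2\|g_t-g\|_1=c^2\Big[a_t-\gamma(x)+2\int(g-g_t)^+dy\Big]\to0. \tag{4.6}$$

Since $a_t\le c$, (4.3) and (4.5) also give

$$\mathrm{Var}[\hat\gamma_t(x)]=O(t^{-1}b_t^{-d}),\qquad\int\mathrm{Var}[\hat f_t(x,y)]\,dy=O(t^{-1}b_t^{-2d}). \tag{4.7}$$

(a) We center the denominator at its mean, as is customary for ratio estimates in kernel regression (see [3] and the work of Collomb cited there). The function $\hat q_t=\hat q_t(\cdot|x)$ is either zero or a convex combination of the densities $u_n(x_{n+1}-\cdot)$, $n<t$. Hence $\|\hat q_t\|_2^2\le\|u\|b_t^{-d}$. The identity

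$$a_t\hat q_t-g_t=[\hat f_t(x,\cdot)-g_t]+[a_t-\hat\gamma_t(x)]\,\hat q_t$$

holds even when $\hat\gamma_t(x)=0$, since then $\hat f_t(x,\cdot)=0$. By (4.7),

$$\mathrm E\|a_t\hat q_t-g_t\|_2^2\le2\int\mathrm{Var}[\hat f_t(x,y)]\,dy+2\|u\|b_t^{-d}\,\mathrm{Var}[\hat\gamma_t(x)]=O(t^{-1}b_t^{-2d}),$$

which tends to zero under (B2′). Since $a_t\to\gamma(x)>0$, and $g_t/a_t\to q(\cdot|x)$ in $L_2$ by (4.6), we obtain $\mathrm EJ_t(x)\to0$.

(b) Under (B1) and (B4′), both quantities in (4.7) are $O(t^{-\delta})$. Apply Lemma 4.1 to $\hat\gamma_t$ with $\nu$ the point mass at $x$, and to $\hat f_t(x,\cdot)$ with $\nu$ Lebesgue measure. Almost surely, $\hat\gamma_t(x)\to\gamma(x)>0$ and $\hat f_t(x,\cdot)\to f(x,\cdot)$ in $L_2$. Their quotient therefore tends to $q(\cdot|x)$ in $L_2$. ∎

Remark. In [7], part (a) of Theorem 3.3 is deduced by taking expectations in an inequality established only from a random time onward. The bound on $\|\hat q_t\|_2$ above avoids that step.
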